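# Fixed-Rate Universal Lossy Source Coding under All Bounded Distortions Forces Model Identification: Memoryless Densities and a Cut-Norm Criterion for Sources with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model identification is usually added to universal lossy source coding as a second objective. This work shows that compression alone forces it, provided that compression is possible under every bounded fidelity criterion. For a class of memoryless sources with densities and any fixed positive rate, strongly universal codes exist for every bounded metric if, and only if, the class is $L_1$-totally bounded, that is, identifiable at zero rate. The codes may be designed separately for each metric. The result has a quantitative form that needs no assumption on the densities. Let $\delta_n$ be $\log n/n$ plus the minimax $n$-block redundancy under the worst $[0,1]$-valued distortion measure. Then the density can be estimated from $n\log n$ samples with squared Hellinger risk $O(\delta_n)$, using $O(\delta_n)$ nats per sample. We also treat uniformly $\beta$-mixing stationary sources with marginal densities and uniformly bounded multi-information of each order. For these, universality under all bounded distortions and all rates is equivalent to total boundedness of the finite-dimensional marginals in the cut norm. Two statistically equivalent classes of Markov sources can fall on opposite sides of this criterion.

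**Keywords:** fixed-rate lossy source coding; universal source coding; model identification; metric entropy; cut norm

## 1. Introduction

In lossless universal source coding (USC), compression and estimation come together. The minimax redundancy of a class $\mathcal F$ is its information radius [1], and Györfi, Páli and van der Meulen [2] turned any code with small redundancy into an estimator with small risk. Haussler and Opper [3] and Yang and Barron [4] related these quantities to the metric entropy of $\mathcal F$.

For fixed-rate lossy USC, existence theorems go back to Ziv [5], Neuhoff, Gray and Davisson [6] and Kieffer [7]. In particular, total boundedness in a process distance induced by the distortion measure is sufficient for strong universality [6]. Linder, Lugosi and Zeger [8] obtained rates of convergence. More recent minimax results, for variable-rate codes, cover envelope classes [9] and finite alphabets with an unknown distortion measure [10]. The link with estimation is missing from this theory. Under squared error, for example, one scheme is strongly universal for all memoryless sources on $[0,1]$, although these sources cannot be estimated uniformly in total variation.

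Raginsky [11,12] therefore imposed identification as a separate objective, first for parametric memoryless sources and then for parametric $\beta$-mixing sources. Silva and Derpich [13] proved that, for a class of densities, the joint objective is achievable exactly when the class is $L_1$-totally bounded. Their first stage is the skeleton estimator of Yatracos [14], and it serves every bounded metric. Their necessity proof, however, uses only the identification objective. It leaves open whether compression itself needs a model. A class might be compressible under each metric, by a code tailored to that metric, and still be impossible to identify.

### Contributions of This Work

The first result (Theorem 1) rules this out for memoryless sources: the identification objective can be deleted from the characterization in [13] if coding is required for every bounded metric. The second (Theorem 2) bounds the cost of identification by the worst-case lossy redundancy, for an arbitrary class of densities. It is a lossy counterpart of the lossless results in [2,3]. The third (Theorem 3) gives the corresponding characterization for a broad family of mixing sources. There, compression forces identification in the cut norm of Frieze and Kannan [15], and it does not force identification in total variation.

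The closest earlier converses concern logarithmic loss [16], under which lossy coding behaves much like lossless coding. That loss is bounded only when likelihood ratios are bounded, so it does not handle general classes. We use a sequence of bounded distortion measures, each of which compares the source with a reference function, as in estimation by classification [17]. The references are chosen by binary search with lies [18], run at all points of the alphabet in parallel. To our knowledge, the converses in Theorems 1 and 2 and the criterion in Theorem 3 are new.

Section 2 gives the definitions. Sections 3, 4 and 5 present the three theorems, Sections 6 and 7 summarize and discuss them, and Section 8 contains the proofs. Standard tools are stated in Appendix A.

## 2. Preliminaries

### 2.1. Basic Definitions

Let $\mathbb X\subset\mathbb R^d$ be a Borel set of positive Lebesgue measure. Unmarked integrals are Lebesgue integrals, logarithms are natural, and $n\ge2$. A memoryless source is identified with its marginal $\mu$ or with its density $f$. We write $\mathrm{KL}$ for relative entropy, and

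$$V(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|,\qquad H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$

Since $H^2\le 2V\le 2H$, the two distances have the same totally bounded sets, called *$L_1$-totally bounded*.

Let $K(\epsilon)\in[0,\infty]$ be the logarithm of the least number of closed Hellinger balls of radius $\epsilon$, centered in $\mathcal F$, that cover $\mathcal F$. Define

$$r_t(\mathcal F)\equiv\inf_{\epsilon>0}\left[\epsilon^2+K(\epsilon)/t\right].$$

This tends to zero as $t\to\infty$ exactly when $\mathcal F$ is $L_1$-totally bounded.

### 2.2. Fixed-Rate Universal Lossy Source Coding

A *distortion measure* consists of a reproduction alphabet $\hat{\mathbb X}$ and a function $\rho:\mathbb X\times\hat{\mathbb X}\to[0,1]$ that is measurable in its first argument. Other bounded functions reduce to this case by an affine change of scale.

An $n$-block code is a finite set $\mathcal C\subset\hat{\mathbb X}^n$, and its rate is $n^{-1}\log|\mathcal C|$. For a stationary source $\mu$, put

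$$\rho^n(x^n,\mathcal C)=\min_{y^n\in\mathcal C}\sum_{i=1}^n\rho(x_i,y_i),\qquad D_\mu(\mathcal C)=\frac1n\,\mathbb E_\mu\,\rho^n(X^n,\mathcal C).$$

Training data at the encoder, as in [11,13], cannot improve on this nearest-neighbor rule. Our converses therefore also hold for codes with training data.

Let $D^n_\mu(R)$ be the infimum of $D_\mu(\mathcal C)$ over $n$-block codes of rate at most $R$. By subadditivity, $D_\mu(R)\equiv\inf_nD^n_\mu(R)=\lim_nD^n_\mu(R)$.

**Definition 1** ([6,13]). *The class $\mathcal F$ is* strongly minimax universal *for $(\rho,R)$ if there are $n$-block codes $\mathcal C_n$ of rate at most $R+o(1)$ with*

$$\limsup_{n\to\infty}\ \sup_{\mu\in\mathcal F}\,[D_\mu(\mathcal C_n)-D_\mu(R)]\le0 .$$

*It is* strongly finite-block universal *if this holds with $D^n_\mu(R)$ in place of $D_\mu(R)$.*

**Definition 2.** *For fixed $R>0$, the* worst-case redundancy *of $\mathcal F$ is*

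$$\Delta_n(\mathcal F)\equiv\sup_\rho\ \inf_{|\mathcal C|\le e^{nR}}\ \sup_{\mu\in\mathcal F}\,[D_\mu(\mathcal C)-D^n_\mu(R)],$$

*and $\delta_n\equiv\Delta_n(\mathcal F)+\log n/n$.*

The code in Definition 2 is chosen after the distortion measure. Throughout, $C,C_1,C_2$ denote constants that depend only on $R$ unless stated otherwise, and $C$ may change from line to line.

**Remark 1.** In [11,13], the distortion is $d^p$ for a bounded metric $d$ on $\mathbb X\cup\hat{\mathbb X}$. This is no restriction. Given $\rho$, take $\hat{\mathbb X}$ disjoint from $\mathbb X$, put $d(x,y)=(1+(2^p-1)\rho(x,y))^{1/p}$, and place distinct points of the same alphabet at distance 2. All nonzero distances lie in $[1,2]$, so $d$ is a metric, and $d^p$ is an affine function of $\rho$.

## 3. Connections with Zero-Rate Density Estimation

Following [13], a *learning rule* of length $m$ maps $m$ samples to an element of a finite set $\mathcal N\subset\mathcal F$. Its rate is $m^{-1}\log|\mathcal N|$. We call $\mathcal F$ *identifiable at zero rate* in a given distance if there are learning rules whose rates and worst-case expected errors both tend to zero.

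**Theorem 1.** *Let $\mathcal F$ be a class of memoryless sources with densities, and fix $R>0$ and $p>0$. The following are equivalent.*

*(i) $\mathcal F$ is $L_1$-totally bounded.*

*(ii) $\mathcal F$ is strongly minimax universal for every distortion measure and every positive rate.*

*(iii) $\mathcal F$ is strongly finite-block universal for $(d^p,R)$, for every countable $\hat{\mathbb X}$ and every bounded measurable metric $d$ on $\mathbb X\cup\hat{\mathbb X}$.*

*(iv) $\mathcal F$ is identifiable at zero rate in total variation.*

The proof is in Section 8.1. The equivalence of (i) and (iv) is from [13], and the main new implication is that (iii) implies (i).

The distortion measure that witnesses a failure of (i) must depend on the class.

**Proposition 1.** *For every distortion measure $\rho$, some class of densities that is not $L_1$-totally bounded is strongly minimax universal for $(\rho,R)$ at all $R>0$.*

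The proof is in Section 8.2.

## 4. Redundancy and Identification Rates

### 4.1. Main Result: Redundancy Bounds the Size of the Skeleton

**Theorem 2.** *For every class $\mathcal F$ of memoryless sources with densities, every $R>0$ and every $n\ge 2$,*

$$K\big(\sqrt{C\delta_n}\big)\le C\,n\delta_n\log(e+n\delta_n).\tag{1}$$

*In particular, $r_{n\log n}(\mathcal F)\le C\delta_n$.*

*If $e^{-A}f_0\le f\le e^Af_0$ for some density $f_0$ and all $f\in\mathcal F$, then the logarithm in (1) can be omitted and $r_n(\mathcal F)\le C\delta_n$, with $C$ depending also on $A$.*

The proof is in Section 8.3.

For any finite set $\mathcal N$ of densities, the Le Cam–Birgé construction [19] gives an $\mathcal N$-valued estimator from $m$ samples with

$$\mathbb E H^2(\hat f,f)\le C\Big[\min_{g\in\mathcal N}H^2(f,g)+\frac{1+\log|\mathcal N|}{m}\Big].$$

Applying it to the covering in (1) gives the following.

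**Corollary 1.** *Every class of densities has a learning rule of length $\lceil n\log n\rceil$ with rate at most $C\delta_n$ and $\sup_{f\in\mathcal F}\mathbb EH^2(\hat f,f)\le C\delta_n$.*

### 4.2. Tightness

The next bound shows that Theorem 2 is nearly tight. It is built from familiar tools: the dual form of the rate-distortion function [20], mixture codebooks [21], and estimates of the probability of a distortion ball [22].

**Proposition 2.** *For every class of memoryless sources with densities,*

$$\Delta_n(\mathcal F)\le C\left[r_n(\mathcal F)+\log n/n\right].\tag{2}$$

*For every memoryless source $\nu$ on any measurable alphabet, and every distortion measure,*

$$D^n_\nu(R)-D_\nu(R)\le C\sqrt{\log n/n}.\tag{3}$$

The proof is in Section 8.4. Together with Theorem 2, it gives

$$C^{-1}r_{n\log n}(\mathcal F)\ \le\ \delta_n\ \le\ C\left[r_n(\mathcal F)+\log n/n\right]$$

for all classes of densities, including those whose information radius is infinite.

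### 4.3. Examples

*Polynomial entropy.* If $K(\epsilon)$ has order $\epsilon^{-\alpha}$ with $\alpha>0$, then for large $n$, $\Delta_n$ lies between constant multiples of $(n\log n)^{-2/(2+\alpha)}$ and $n^{-2/(2+\alpha)}$. The exponent is thus determined without any assumption on tails or likelihood ratios.

*Monotone densities.* The nonincreasing densities on $[0,1]$ bounded by $L>1$ have Hellinger entropy of order $1/\epsilon$, and so does the subclass bounded below by $1/2$ (see [4]). The last part of Theorem 2 applies to this subclass. Hence $\Delta_n$ has exact order $n^{-2/3}$, whereas the distortion redundancy bound in [13] is $O(n^{-1/3})$.

## 5. The Scenario with Memory

Let $\mathcal F$ now be a class of stationary sources, and let $\mu^{(k)}$ be the law of $(X_1,\dots,X_k)$. Let $\beta_\mu(g)$ be the supremum over $k$ of the total variation distance between the joint law of $(X_{-k}^0,X_g^{g+k})$ and the product of its two marginals. We assume:

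**(M1)** Each $\mu^{(1)}$ has a density, and $\sup_{\mu\in\mathcal F}\mathrm{KL}\big(\mu^{(k)}\,\|\,(\mu^{(1)})^{\otimes k}\big)<\infty$ for each $k$.

**(M2)** $\beta_\mu(g)\le\beta(g)$ for all $\mu\in\mathcal F$, where $\beta(g)\to0$.

Both conditions hold for every class of memoryless sources with densities. They also hold for stationary Markov chains on $[0,1]^d$ whose transition densities lie between two fixed positive constants.

**Definition 3.** *The* cut distance *of order $k$ is*

$$\|\mu-\nu\|_{\square,k}\equiv\sup_{A_1,\dots,A_k}\big|\mu^{(k)}(A_1\times\dots\times A_k)-\nu^{(k)}(A_1\times\dots\times A_k)\big| .$$

For $k=1$ this is total variation. For $k\ge2$ it is strictly weaker.

**Theorem 3.** *Under (M1) and (M2), the following are equivalent.*

*(i) $\mathcal F$ is totally bounded in $\|\cdot\|_{\square,k}$ for every $k$.*

*(ii) $\mathcal F$ is strongly minimax universal for every distortion measure and every positive rate.*

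*(iii) $\mathcal F$ is identifiable at zero rate in $\|\cdot\|_{\square,k}$ for every $k$.*

The proof is in Section 8.5.

### Two Statistically Equivalent Markov Classes

Write $x[j]$ for the $j$-th binary digit of $x\in[0,1]$. Consider the stationary chains with uniform marginal and transition densities $1+W_j/2$, $j\ge1$, in two versions:

$$\text{(a)}\ \ W_j(x,x')=(-1)^{x[j]+x'[j]},\qquad \text{(b)}\ \ W_j(x,x')=(-1)^{x[j]+x'[j]+\sum_{i<j}x[i]x'[i]} .$$

Under the uniform memoryless source, the variables $W_j(X_t,X_{t+1})$ are independent fair signs in both versions. To see this, condition on the digits of index less than $j$. The likelihood ratios of the two classes therefore have the same joint law at every block length, and the classes are equivalent statistical experiments. In each class, distinct pair marginals are at total variation distance $1/4$, so neither class is identifiable at zero rate in that distance.

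In class (a), the rectangle $\{x[j]=0\}^2$ separates source $j$ from every other source by $1/8$. Universal coding therefore fails for some distortion measure and rate.

In class (b), $W_j$ is the tensor product of a rank-one kernel and a Hadamard kernel, and its operator norm on $L_2$ is $2^{-(j-1)/2}$. Replacing the transitions by uniform ones, one at a time, shows that source $j$ is within $k2^{-j/2}$ of the uniform memoryless source in $\|\cdot\|_{\square,k}$. The class is totally bounded in every cut distance, so it is universal for all distortion measures and rates.

Consequently, for sources with memory, no invariant of the statistical experiment (the information radius, for instance) can characterize lossy universality under all distortions.

## 6. Summary of the Results

- For memoryless sources with densities, universal coding under all bounded metrics at one rate is equivalent to zero-rate identification in total variation (Theorem 1). No single distortion measure can replace "all" (Proposition 1).
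- For the same sources, the worst-case redundancy lies between $r_{n\log n}$ and $r_n$, up to constants and an additive term of order $\log n/n$ (Theorem 2 and Proposition 2).
- Under (M1) and (M2), universal coding under all distortion measures and rates is equivalent to zero-rate identification in the cut distances (Theorem 3).

## 7. Conclusions

For memoryless densities, the skeleton assumption of [13] is necessary for any coding theorem that covers all bounded metrics, whether or not the receiver asks for a model. With memory, single-letter fidelity criteria see a source only through the probabilities of rectangles. Identification in total variation is then a strictly stronger demand.

Two questions remain open. We do not know whether the logarithm in (1) is needed when likelihood ratios are unbounded. Also, the converse in Theorem 3 uses a rate that depends on the class, and we have not proved it at a prescribed rate.

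## 8. Proofs of Results

The labels (F1)–(F6) refer to Appendix A.

### 8.1. Theorem 1

**Proof.** The equivalence of (i) and (iv) is proved in [13] (Section 8.3). If (i) holds, then $r_n\to0$, and (2) and (3) give (ii). Since $D_\mu^n\ge D_\mu$, (ii) implies (iii).

Suppose that (i) fails. By Remark 1, it suffices to find a bounded $\rho$ with countable reproduction alphabet for which finite-block universality fails at rate $R$.

*Case 1: $\mathcal F$ is not relatively weakly compact in $L_1$.* By (F1), there are $c>0$, sources $\mu_j\in\mathcal F$ and disjoint sets $E_j$ with

$$\mu_j(E_j)\ge c,\qquad \mu_j\Big(\bigcup_{i\ne j}E_i\Big)\le c/2 .$$

Let $\rho(x,j)=1-\mathbf 1_{E_j}(x)$. The constant word $j$ shows that $D^n_{\mu_j}(R)\le1-c$. Any finite code omits some letter $j$, and its distortion under $\mu_j$ is then at least $1-c/2$. Its redundancy is thus at least $c/2$.

*Case 2: $\mathcal F$ is relatively weakly compact.* From an infinite separated sequence, extract sources $\mu_j$ that converge weakly to a source $\mu$ with a density, and sets $A_j$, such that $\mu_j(A_j)-\mu(A_j)\ge c>0$. Passing to a subsequence, $\mathbf 1_{A_j}\to\phi$ weak\* in $L_\infty$. Then $b_j=\mathbf 1_{A_j}-\phi$ satisfies

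$$|b_j|\le1,\qquad b_j\to0\ \text{weak*},\qquad\liminf_j\mathbb E_{\mu_j}b_j\ge c .$$

Take $M,\lambda_*,D_0$ from (F4), and let $\xi:\mathbb X\to\{1,\dots,M\}$ be uniform under $\mu$. Put $\kappa=c/4$ and

$$\rho(x,(z,j))=\lambda_*\mathbf 1\{\xi(x)\ne z\}-\kappa b_j(x),\qquad j\ge j_0 .$$

We have $e^{\kappa b_j}\le1+\kappa b_j+\kappa^2$, and $b_j$ is weak\* null. For large $j_0$, every letter $y$ therefore satisfies

$$\mathbb E_\mu e^{-\rho(X,y)}\le\exp(-R-\lambda_*D_0+2\kappa^2).$$

Sum the $n$-letter version of this bound over the words of a code $\mathcal C$ of rate $R'$. Jensen's inequality gives

$$D_\mu(\mathcal C)\ge\lambda_*D_0-2\kappa^2-(R'-R).$$

By (F6), $D_{\mu_j}(\mathcal C)\to D_\mu(\mathcal C)$.

On the other hand, the law of $\xi$ under $\mu_j$ tends to the uniform law. The code of (F4), used with the letters $(z,j)$, gives

$$\limsup_jD^n_{\mu_j}(R)\le\lambda_*D_0-\kappa c+C\log n/n .$$

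The redundancy of $\mathcal C$ over $\mathcal F$ is at least $c^2/8-(R'-R)-C\log n/n$. Hence (iii) fails. □

### 8.2. Proposition 1

**Proof.** Let $E_1$ have finite positive measure. Given $E_t$, put $m_t=\inf_y\operatorname{ess\,inf}_{x\in E_t}\rho(x,y)$. Choose a letter $y_t$ and a set $E_{t+1}\subset E_t$ on which $\rho(\cdot,y_t)\le m_t+1/t$, with positive measure at most half that of $E_t$.

Let $\mu_j$ be uniform on $E_j$. These sources are $1/2$-separated in $V$. For $j>t$ we have $D_{\mu_j}(R)\ge m_t$, so the constant word $y_t$ is within $1/t$ of optimal. Add this word to a union of near-optimal rate-$R$ codes for $\mu_1,\dots,\mu_t$, and let $t$ grow slowly with $n$. □

### 8.3. Theorem 2

Write $\delta=\delta_n$, so that $n\delta\ge\log n$. Let $\mathcal G\subset\mathcal F$ be finite, with average density $\bar f$. We ignore the set $\{\bar f=0\}$.

For an integrable reference function $\tau>0$, define

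$$u_f=\frac f{f+\tau},\qquad \mathrm{reg}_\tau(f,g)=\int(f+\tau)(u_g-u_f)^2 .$$

Note that $u_f$ is the logistic function of $\log(f/\tau)$.

**Lemma 1.** *For every such $\mathcal G$ and $\tau$, there is $g\in\mathcal G$ such that at least $e^{-C_1n\delta}|\mathcal G|$ members $f$ of $\mathcal G$ satisfy $\mathrm{reg}_\tau(f,g)\le C_1\delta$.*

**Proof.** Define the loss

$$\ell(x,g)=(1-u_g(x))^2+\int\tau u_g^2 .$$

Since $\tau u_g^2=g\,u_g(1-u_g)\le g/4$, it takes values in $[0,5/4]$. Put $w_{f,g}=\ell(\cdot,g)-\ell(\cdot,f)$. Completing the square gives $\mathbb E_fw_{f,g}=\mathrm{reg}_\tau(f,g)$. Also,

$$|w_{f,g}(x)|\le2|u_g(x)-u_f(x)|+\|u_g-u_f\|_{L_2(\tau)},$$

so $\mathbb E_fw_{f,g}^2\le5\,\mathrm{reg}_\tau(f,g)$. Using $e^{-s}\le1-s+s^2$ for $|s|\le1$, we obtain

$$\mathbb E_fe^{-w_{f,g}/10}\le\exp\big(-\mathrm{reg}_\tau(f,g)/20\big).\tag{4}$$

We now add a Hamming term that uses up the coding rate. By (F2), choose $\xi:\mathbb X\to\{1,\dots,M\}$ that splits each of the finitely many measures $fe^{-w_{f,g}/10}$, $f,g\in\mathcal G$, into equal parts. Taking $g=f$ shows that $\xi$ is uniform under each $f\in\mathcal G$. Define

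$$\rho(x,(z,g))=\lambda_*\mathbf 1\{\xi(x)\ne z\}+\ell(x,g)/10,\qquad v_f=\lambda_*D_0+\mathbb E_f\ell(X,f)/10 .$$

By (F4), $D^n_f(R)\le v_f+C\log n/n$. Since $\rho/(\lambda_*+1)$ takes values in $[0,1]$, Definition 2 provides a code $\mathcal C$ of rate at most $R$ with

$$D_f(\mathcal C)\le v_f+C\delta\quad\text{for all }f\in\mathcal G.\tag{5}$$

The choice of $\xi$, together with (4) and (F4), gives

$$\mathbb E_f\exp\big(\ell(X,f)/10-\rho(X,(z,g))\big)\le\exp\big(-R-\lambda_*D_0-\mathrm{reg}_\tau(f,g)/20\big).\tag{6}$$

Let $\Theta$ be uniform on $\mathcal G$, let $X^n$ be drawn from $\Theta$, and let $Y^n=((z_i,g_i))_{i\le n}$ be its nearest codeword. Apply the first inequality of (F5) to the law of $X^n$ given $\Theta=f$ and $Y^n=y^n$. Use the reference measure $f^{\otimes n}$ and the function $\sum_i[\ell(x_i,f)/10-\rho(x_i,y_i)]$. Using (6) and averaging, we get

$$I(X^n;Y^n\mid\Theta)\ge nR-n\,\mathbb E[D_\Theta(\mathcal C)-v_\Theta]+\frac1{20}\sum_i\mathbb E\,\mathrm{reg}_\tau(\Theta,g_i).$$

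Since $I(\Theta;Y^n)+I(X^n;Y^n\mid\Theta)\le nR$, inequality (5) yields

$$I(\Theta;Y^n)+\frac1{20}\sum_i\mathbb E\,\mathrm{reg}_\tau(\Theta,g_i)\le Cn\delta .$$

By Markov's inequality, there is an $i$ for which $\mathrm{reg}_\tau(\Theta,g_i)\le40C\delta$ with probability at least $1/2$. Let $q$ be the probability of this event when $\Theta$ and $g_i$ are made independent. The second inequality of (F5) gives $\frac12\log(1/q)\le Cn\delta+\log2$. Finally, some value of $g_i$ works for at least a fraction $q$ of $\mathcal G$. □

**Proof of Theorem 2.** Lemma 1 controls $f$ accurately only where $f$ is comparable to $\tau$. We use it repeatedly to find such a reference.

*Step 1: the search.* Let $\mathcal I$ be the set of integers in $[-\log n-1,\ \log|\mathcal G|+1]$. Let $k_f(x)$ be an integer nearest to $\log(f(x)/\bar f(x))$. We have $f\le|\mathcal G|\bar f$, and $\{f<\bar f/n\}$ has $f$-probability at most $1/n$. Hence $k_f\in\mathcal I$ outside a set of $f$-probability at most $1/n$.

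At each $x$, give weight one to every element of $\mathcal I$. Start with $\mathcal G_0=\mathcal G$ and run $T=\lceil25\log|\mathcal I|\rceil$ rounds. Round $t$ proceeds as follows.

1. Let $k_t(x)$ be the least weighted median at $x$. Both $\{k\le k_t(x)\}$ and $\{k\ge k_t(x)\}$ carry at least half of the weight. Put $\tau_t=e^{k_t}\bar f$.
2. Apply Lemma 1 to $\mathcal G_{t-1}$ and $\tau_t$. Let $g_t$ be the density obtained, and put $\mathcal G_t=\{f\in\mathcal G_{t-1}:\mathrm{reg}_{\tau_t}(f,g_t)\le C_1\delta\}$.
3. Put $a_t=\log(g_t/\tau_t)$. If $a_t(x)>2$, halve the weights at $x$ of all $k\le k_t(x)$. If $a_t(x)<-2$, halve those of all $k\ge k_t(x)$. In these two cases, call the round *active* at $x$.

Fix $f\in\mathcal G_T$. Call round $t$ *wrong* at $x$ if it halves the weight of $k_f(x)$, or if it is inactive and $|k_f(x)-k_t(x)|\ge4$. In a wrong round, one of the following holds:

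- $a_t>2$ and $\log(f/\tau_t)\le1/2$;
- $a_t<-2$ and $\log(f/\tau_t)\ge-1/2$;
- $|a_t|\le2$ and $|\log(f/\tau_t)|\ge7/2$.

In each case $|u_{g_t}-u_f|\ge1/12$. Each round is therefore wrong with $f$-probability at most $144C_1\delta$. By Markov's inequality, outside a set of $f$-probability $C\delta$, we have $k_f\in\mathcal I$ and at most $T/10$ rounds are wrong.

Consider such a point, and suppose it has $s$ active rounds. Each active round multiplies the total weight by at most $3/4$, while the weight of $k_f$ stays at least $2^{-T/10}$. Thus $2^{-T/10}\le|\mathcal I|(3/4)^s$, which gives

$$s\le3.5\log|\mathcal I|+T/4\le0.39\,T .$$

More than half of the rounds are then neither active nor wrong, and these rounds satisfy $|k_t-k_f|\le3$. Let $k_*(x)$ be a median of $k_1(x),\dots,k_T(x)$, and put $\tau=e^{k_*}\bar f$. This reference does not depend on $f$, and

$$\mathbb P_f\big(|\log(f/\tau)|>4\big)\le C\delta\quad\text{for all }f\in\mathcal G_T.\tag{7}$$

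*Step 2: the estimate.* Apply Lemma 1 once more, to $\mathcal G_T$ and $\tau$. This gives a density $g$ and a subset $\mathcal G_*$. Put $\hat f=g\,\mathbf 1\{|\log(g/\tau)|\le5\}$. We claim that, pointwise,

$$\Big(\sqrt f-\sqrt{\hat f}\Big)^2\le C(f+\tau)(u_g-u_f)^2+f\,\mathbf 1\{|\log(f/\tau)|>4\}.\tag{8}$$

There are three cases.

- If $|\log(g/\tau)|\le5$ and $|\log(f/\tau)|\le6$, use that $\sqrt{u/(1-u)}$ is Lipschitz on compact subintervals of $(0,1)$.
- If $|\log(g/\tau)|\le5$ and $|\log(f/\tau)|>6$, then $|u_g-u_f|$ is bounded below, and the left side is at most $f+e^5\tau$.
- If $|\log(g/\tau)|>5$, the left side equals $f$. Either the indicator equals one, or $|u_g-u_f|$ is bounded below.

By (7) and (8), every $f\in\mathcal G_*$ satisfies $H^2(f,\hat f)\le C_2\delta$.

*Step 3: counting.* Suppose that the members of $\mathcal G$ are at pairwise Hellinger distance greater than $2\sqrt{C_2\delta}$. Then $|\mathcal G_*|=1$, so

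$$\log|\mathcal G|\le(T+1)C_1n\delta\le Cn\delta\log\big(\log|\mathcal G|+n\delta+3\big).$$

It follows that $\log|\mathcal G|\le Cn\delta\log(e+n\delta)$. This holds for every finite separated set, and a maximal separated set is a covering. This proves (1). Since $\delta\le2$, the bound on $r_{n\log n}$ follows.

If $e^{-A}f_0\le f\le e^Af_0$ throughout $\mathcal F$, take $\tau=f_0$. Then $H^2(f,g)\le C\,\mathrm{reg}_\tau(f,g)$ with $C$ depending on $A$, so one application of Lemma 1 suffices. □

### 8.4. Proposition 2

**Proof.** We may assume that $n$ exceeds a constant depending on $R$. Fix a memoryless source $\nu$.

*Step 1: reproduction distributions.* For a finitely supported distribution $Q$ on $\hat{\mathbb X}$, put $Z_{Q,\lambda}(x)=\sum_yQ(y)e^{-\lambda\rho(x,y)}$. For each $\lambda>0$ there is a $Q_\lambda$ with

$$\mathbb E_\nu\big[e^{-\lambda\rho(X,y)}/Z_{Q_\lambda,\lambda}(X)\big]\le e^{1/n}\quad\text{for all }y.\tag{9}$$

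Indeed, if $Q$ violates (9) at $y$, then moving mass $e^{-2\lambda}/(2n)$ to $y$ lowers $-\mathbb E_\nu\log Z_{Q,\lambda}$ by at least $e^{-2\lambda}/(4n^2)$. Any $Q$ close enough to the infimum therefore satisfies (9).

Consider pairs $a=(\lambda,t)$, where $\lambda\in[R/4,n]$ is a multiple of $1/n$ and $t\in\{0,\dots,n\}$. There are at most $2n^3$ pairs, and we order them lexicographically. Let $Q_a$ be the product measure with factor $Q_{\lambda+1/n}$ in the first $t$ coordinates and $Q_\lambda$ in the others.

For fixed $x^n$, let $S=\sum_i\rho(x_i,Y_i)$, and define

$$F_a(x^n)=-\log\mathbb E_{Q_a}e^{-\lambda S},\qquad\Psi(x^n)=\max_a\frac{F_a(x^n)-nR}\lambda .$$

Taking $\lambda=n$ shows that $\Psi\ge-R$. By (9), every word $y^n$ satisfies

$$\mathbb E_{\nu}\exp\Big(F_a(X^n)-\lambda\sum_i\rho(X_i,y_i)\Big)\le e^2.\tag{10}$$

*Step 2: a code that attains $\Psi$.* Tilt $Q_a$ by $e^{-\lambda S}$. Let $m_a$ be the tilted mean of $S$, and let $I_a=F_a-\lambda m_a\ge0$ be the relative entropy of the tilted law with respect to $Q_a$.

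Under the tilted law, $S$ is a sum of independent $[0,1]$-valued terms, and

$$\mathbb P(|S-m_a|\le10)\ge1/(2\sqrt n).$$

If the standard deviation $\sigma$ of $S$ is below 5, this follows from Chebyshev's inequality. Otherwise the Berry–Esseen theorem bounds the probability below by $4.7/\sigma-2/\sigma$. Undoing the tilt gives

$$Q_a(S\le m_a+10)\ge e^{-I_a-10\lambda}/(2\sqrt n).\tag{11}$$

Let $1\le b\le nR/4$ and $L=nR-b$. At the first pair, $I_a+10\lambda\le(n+10)R/2\le L$. From one pair to the next, $I_a$ increases by at most $\lambda$. Indeed, either one factor changes, and each factor contributes between $0$ and $\lambda$, or only the tilt changes, and $dI_a/d\lambda=\lambda\operatorname{Var}S\le\lambda n/4$.

Choose the pair just before $I_a+10\lambda$ first exceeds $L$. It has $I_a\ge L-21\lambda$, so

$$m_a=(F_a-I_a)/\lambda\le\Psi+4b/R+21 .$$

If $L$ is never exceeded, choose the last pair, for which $m_a\le F_a/n\le\Psi+R$. In both cases, $m_a+10\le\Psi+Cb$, and the right side of (11) is at least $e^{-L}/(2\sqrt n)$.

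Draw $\lceil4n^{3/2}e^L\rceil$ independent words from each $Q_a$. For each $x^n$, the probability that no word has distortion at most $\Psi(x^n)+Cb$ is at most $e^{-2n}$. Hence there is a code $\mathcal C_\nu$ with

$$|\mathcal C_\nu|\le n^5e^{nR-b},\qquad\mathbb P_\nu\big(\rho^n(X^n,\mathcal C_\nu)>\Psi+Cb\big)\le e^{-2n}.\tag{12}$$

*Step 3: nearby sources.* Let $\nu$ have density $g$, and suppose that $H(f,g)\le\epsilon$. Put

$$\eta=\int(f-4g)_+\le4\epsilon^2,\qquad\tilde f=\min(f,4g)+\eta g .$$

Then $V(f,\tilde f)\le4\epsilon^2$, $\tilde f\le5g$, and

$$\mathrm{KL}(\tilde f\|g)\le\int\frac{(\min(f,4g)-g)^2}g\le9\epsilon^2 .$$

Since $5^ne^{-2n}$ is exponentially small, (12) gives $nD_{\tilde f}(\mathcal C_\nu)\le\mathbb E_{\tilde f}\Psi+Cb$.

For any code $\mathcal C'$ of rate at most $R$, put

$$G=\max_a\,[F_a-\lambda\rho^n(\cdot,\mathcal C')-nR].$$

By (10), $\mathbb E_\nu e^G\le2e^2n^3$. By (F5), $\mathbb E_{\tilde f}G_+\le9n\epsilon^2+C\log n$. Since $\Psi\le\rho^n(\cdot,\mathcal C')+4G_+/R$, we obtain

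$$D_{\tilde f}(\mathcal C_\nu)\le D^n_{\tilde f}(R)+C\big[\epsilon^2+(b+\log n)/n\big].$$

A letterwise coupling shows that replacing $\tilde f$ by $f$ changes the distortion of any code by at most $4\epsilon^2$.

Now take $b=K(\epsilon)+5\log n$, and form the union of the codes $\mathcal C_\nu$ over the centers of a minimal $\epsilon$-covering. Its rate is at most $R$, which proves (2). If this $b$ exceeds $nR/4$, the required bound follows from $\Delta_n\le1$.

*Step 4: uniform convergence.* Taking $b=5\log n$ in (12) gives $nD^n_\nu(R)\le\mathbb E_\nu\Psi+C\log n$. Each $F_a/\lambda$ is a sum of $n$ independent $[0,1]$-valued terms. By Hoeffding's lemma,

$$\mathbb E_\nu\Psi\le\max_a\frac{\mathbb E_\nu F_a-nR}\lambda+C\sqrt{n\log n}.$$

Apply (10) to each of the $q$ blocks of a rate-$R$ code of length $qn$, and sum over its words. Jensen's inequality gives

$$(\mathbb E_\nu F_a-nR)/\lambda\le nD^{qn}_\nu(R)+8/R .$$

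Letting $q\to\infty$ proves (3). No densities were used in Steps 1, 2 and 4. □

### 8.5. Theorem 3

**Lemma 2.** *For each $R>0$, $D^n_\mu(R)\to D_\mu(R)$ uniformly over all distortion measures and all stationary sources with $\beta_\mu\le\beta$.*

**Proof.** Cut the source into blocks of length $\ell>g$. Berbee's lemma [23] couples a random variable with a copy that is independent of a given past, with disagreement probability equal to their $\beta$-dependence. Apply it successively to the last $\ell-g$ letters of each block, and fill in the first $g$ letters from their conditional law given the copy.

This produces a source $\tilde\mu$ of independent blocks with law $\mu^{(\ell)}$. It differs from $\mu$ in an expected fraction at most $g/\ell+\beta(g)$ of the letters. For any code whose length is a multiple of $\ell$, the two distortions differ by at most this amount.

Apply (3) to $\tilde\mu$ on the alphabet $\mathbb X^\ell$, at rate $\ell R$. With $q=\lfloor n/\ell\rfloor$, we get

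$$D^n_\mu(R)-D_\mu(R)\le2\big(g/\ell+\beta(g)\big)+C_{\ell R}\sqrt{\log q/q}+\ell/n .$$

Choose $g$, then $\ell$, then $n$. □

**Proof of Theorem 3.** *(i) and (iii) are equivalent.* If a learning rule has worst-case expected error below $\epsilon$, its finite range is an $\epsilon$-covering. So (iii) implies (i).

Conversely, take a finite $\epsilon$-covering in $\|\cdot\|_{\square,k}$. For each pair of centers, select a rectangle that attains their distance within $\epsilon$. As in [14], output the center that best fits the empirical frequencies of these rectangles. Its error is at most $4\epsilon$ plus twice the largest deviation of those frequencies from their means. By (M2), their variances tend to zero uniformly over $\mathcal F$. Let $\epsilon$ decrease slowly with the sample size.

*(i) implies (ii).* Fix $\eta>0$. By Lemma 2, choose $\ell$ such that $D^\ell_\mu(R)\le D_\mu(R)+\eta$ on $\mathcal F$. By (i) and (F6), there is a finite set $\mathcal N\subset\mathcal F$ with the following property: each $\mu\in\mathcal F$ has a $\nu\in\mathcal N$ such that $|D_\mu(\mathcal C)-D_\nu(\mathcal C)|\le2\eta$ for all $\ell$-block codes of rate at most $R$.

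Choose an $\eta$-optimal $\ell$-block code for each $\nu\in\mathcal N$. For every $\mu$, one of these codes has distortion at most $D_\mu(R)+6\eta$. The union of their $\lfloor n/\ell\rfloor$-fold products, padded to length $n$, has rate at most $R+n^{-1}\log|\mathcal N|$. Its distortion is at most $D_\mu(R)+6\eta+\ell/n$. Let $\eta$ decrease slowly.

*(ii) implies (i).* Suppose that $\mathcal F$ contains an infinite sequence $\mu_j$ that is separated in $\|\cdot\|_{\square,k}$. If the one-letter marginals are not relatively weakly compact, Case 1 of Section 8.1 contradicts (ii), since that argument uses only those marginals. Assume from now on that they are relatively weakly compact. We pass to subsequences freely.

*Step 1: a limit source.* For each $\ell$, the products $(\mu_j^{(1)})^{\otimes\ell}$ are relatively weakly compact, by the envelope criterion in (F1). By (M1) and the second inequality of (F5), the disjoint-set criterion passes from these products to the laws $\mu_j^{(\ell)}$.

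We may therefore assume that $\mu_j^{(\ell)}\to\mu^{(\ell)}$ weakly in $L_1$ for every $\ell$. The limit $\mu$ is a stationary source whose finite-dimensional marginals have densities. Total variation is lower semicontinuous under convergence on rectangles, so $\beta_\mu\le\beta$. In particular, $\mu$ and all the $\mu_j$ are ergodic.

*Step 2: a feature that the limit source does not see.* There are rectangles $A_{j,1}\times\dots\times A_{j,k}$ on which $\mu_j$ and $\mu$ differ by at least a fixed positive amount. Let $\mathbf 1_{A_{j,i}}\to\phi_i$ weak\*, and put $b_{j,i}=\mathbf 1_{A_{j,i}}-\phi_i$.

Expand $\prod_i(\phi_i+b_{j,i})(X_i)$. The term containing no $b$ has the same limiting mean under $\mu_j$ as under $\mu$. By (F3), every other term has $\mu$-mean tending to zero. Hence, for some nonempty $J\subset\{1,\dots,k\}$ and some $c>0$,

$$\Big|\mathbb E_{\mu_j}\prod_{i\in J}b_{j,i}(X_i)\prod_{i\notin J}\phi_i(X_i)\Big|\ge c\quad\text{for all }j.\tag{13}$$

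After decreasing $c$, we may replace the $\phi_i$ in (13) by $[0,1]$-valued functions of a single finite-valued label $\zeta(x)$.

Consider a randomized label that, at the point $x$, takes the value $(i,s)\in\{1,\dots,k\}\times\{\pm1\}$ with probability $(1+s\,b_{j,i}(x))/(2k)$. The conditional mean of $ks\,\mathbf 1\{\text{index}=i\}$ is $b_{j,i}(x)$. Substitute these variables into (13). The resulting statistic is bounded by $k^k$ and has mean at least $c$ in absolute value. Its mean would be zero if the labels were i.i.d. uniform and independent of the $\zeta$ values.

By (F2) and (F3), for each $j$ we can replace the randomized label by a deterministic label $\sigma_j(x)$. The change in this mean, and the weak\* distance between the two labels, can be made as small as we wish. We obtain labels with two properties:

- **(P1)** For each of the $2k$ values $v$, $\mathbf 1\{\sigma_j=v\}\to1/(2k)$ weak\*.
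- **(P2)** Under $\mu_j$, the conditional entropy of $(\sigma_j(X_i))_{i\le k}$ given $(\zeta(X_i))_{i\le k}$ is at most $k(\log(2k)-3\gamma)$, for a fixed $\gamma>0$.

Property (P2) follows from Pinsker's inequality.

Let $h$ be the entropy rate of $\zeta(X_t)$ under $\mu$, and put $h_*=h+\log(2k)$. Entropy rate is upper semicontinuous. By (P2), for large $j$ the process $U_j(X_t)$, where $U_j=(\zeta,\sigma_j)$, has entropy rate at most $h_*-2\gamma$ under $\mu_j$.

*Step 3: the distortion measure.* Define

$$\rho(x,(j,u))=\mathbf 1\{U_j(x)\ne u\}\quad(j\ge j_0),\qquad R=h_*-\tfrac32\gamma>0,\qquad R'=h_*-\gamma .$$

By the Shannon–McMillan theorem, $D_{\mu_j}(R)=0$ for all large $j$. We show that $D_\mu(R')>0$ if $j_0$ is large.

Choose $t>0$ so small that, for every $\ell$, a Hamming ball of radius $t\ell$ in the space of $U$-words of length $\ell$ has at most $e^{\gamma\ell/2}$ elements. Then choose $\ell$ so large that:

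- $D^\ell_\mu(R')-D_\mu(R')\le t/4$ for every distortion measure (Lemma 2);
- the *typical* $\zeta$-words, those of $\mu$-probability at most $e^{-\ell(h-\gamma/4)}$, have total probability at least $3/4$;
- $e^{-\gamma\ell/4}\le1/8$.

By (P1) and (F3), we can now choose $j_0$ with the following property. For all $j_1,\dots,j_\ell\ge j_0$ and every word $u^\ell$ whose $\zeta$-part is typical,

$$\mathbb P_\mu\big(U_{j_i}(X_i)=u_i\text{ for all }i\le\ell\big)\le2e^{-\ell(h_*-\gamma/4)} .$$

Take any $\ell$-block code of rate at most $R'$. The probability that the $\zeta$-word is typical and some codeword makes at most $t\ell$ errors is at most

$$e^{\ell R'}\cdot e^{\gamma\ell/2}\cdot2e^{-\ell(h_*-\gamma/4)}=2e^{-\gamma\ell/4}\le1/4 .$$

So, with probability at least $1/2$, every codeword makes more than $t\ell$ errors. Thus $D^\ell_\mu(R')\ge t/2$ and $D_\mu(R')\ge t/4$.

By (F6), every code $\mathcal C$ of any length and of rate at most $R'$ satisfies

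$$\lim_j\,[D_{\mu_j}(\mathcal C)-D_{\mu_j}(R)]=D_\mu(\mathcal C)\ge t/4 .$$

Since $R'>R$, this contradicts (ii). □

## Appendix A. Standard Tools

**(F1) Dunford–Pettis criteria and Rosenthal's lemma** [24]. For a set of probability densities, the following are equivalent:

- It is relatively weakly compact (equivalently, relatively weakly sequentially compact) in $L_1$.
- $\sup_\mu\mu(E_j)\to0$ for every sequence of disjoint sets $E_j$.
- For each $\eta>0$, there is an integrable $w\ge0$ with $\sup_f\int(f-w)_+\le\eta$.

Moreover, given probability measures $\mu_j$, disjoint sets $E_j$ and $\eta>0$, there is an infinite index set $J$ such that $\mu_j(\bigcup_{i\in J\setminus\{j\}}E_i)\le\eta$ for all $j\in J$.

**(F2) Lyapunov's theorem** [25]. Given finitely many integrable functions $f_i$, and measurable $p_1,\dots,p_M\ge0$ summing to one, there is a measurable label $\xi$ with $\int_{\{\xi=v\}}f_i=\int p_vf_i$ for all $i$ and $v$. In particular, deterministic labels are weak\* dense among randomized ones.

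**(F3) Weak\* products.** Closed balls of $L_\infty(\mathbb X)$ are weak\* compact and metrizable. If $g_{j,i}\to g_i$ weak\* for each $i\le\ell$, then $\prod_ig_{j,i}(x_i)\to\prod_ig_i(x_i)$ weak\* in $L_\infty(\mathbb X^\ell)$. This holds because finite sums of product functions are dense in $L_1(\mathbb X^\ell)$.

**(F4) The uniform Hamming source** [26]. Fix an integer $M>e^R$. Let $D_0\in(0,1-1/M)$ be the Hamming distortion-rate function, at rate $R$, of a uniform $M$-ary letter $\xi$. With $\lambda_*=\log((M-1)(1-D_0)/D_0)>0$, we have

$$\mathbb E\,e^{-\lambda_*\mathbf 1\{\xi\ne z\}}=e^{-R-\lambda_*D_0}\quad\text{for every }z.$$

There are $n$-block codes of rate at most $R$ with distortion at most $D_0+C\log n/n$.

**(F5) Change of measure.** For probability measures $P,Q$, a bounded function $G$ and an event $E$,

$$\mathbb E_PG\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^G,\qquad P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\log2 .$$

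**(F6) Codes see only rectangles.** An $\ell$-block code of rate at most $R$ uses at most $\ell e^{\ell R}$ letters. Quantize $\rho(\cdot,y)$ to accuracy $\eta$ for each of these letters. This partitions $\mathbb X$ into a number of cells that is bounded in terms of $\ell$, $R$ and $\eta$ alone. Summing over products $B$ of these cells,

$$|D_\mu(\mathcal C)-D_\nu(\mathcal C)|\le\eta+\sum_B|\mu^{(\ell)}(B)-\nu^{(\ell)}(B)| .$$

In particular, convergence on rectangles implies convergence of the distortion of each fixed code.

## References

1. Csiszár, I.; Shields, P.C. *Information Theory and Statistics: A Tutorial*; Now, 2004.
2. Györfi, L.; Páli, I.; van der Meulen, E.C. There is no universal source code for an infinite source alphabet. *IEEE Trans. Inf. Theory* **1994**, *40*, 267–271.
3. Haussler, D.; Opper, M. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Stat.* **1997**, *25*, 2451–2492.
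4. Yang, Y.; Barron, A. Information-theoretic determination of minimax rates of convergence. *Ann. Stat.* **1999**, *27*, 1564–1599.
5. Ziv, J. Coding of sources with unknown statistics, Part II. *IEEE Trans. Inf. Theory* **1972**, *18*, 389–394.
6. Neuhoff, D.L.; Gray, R.M.; Davisson, L.D. Fixed rate universal block source coding with a fidelity criterion. *IEEE Trans. Inf. Theory* **1975**, *21*, 511–523.
7. Kieffer, J.C. A unified approach to weak universal source coding. *IEEE Trans. Inf. Theory* **1978**, *24*, 674–682.
8. Linder, T.; Lugosi, G.; Zeger, K. Fixed-rate universal lossy source coding and rates of convergence for memoryless sources. *IEEE Trans. Inf. Theory* **1995**, *41*, 665–676.
9. Silva, J.F.; Piantanida, P. On universal D-semifaithful coding for memoryless sources with infinite alphabets. *IEEE Trans. Inf. Theory* **2022**, *68*.
10. Mahmood, A.; Wagner, A.B. Minimax rate-distortion. arXiv:2202.04481.
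11. Raginsky, M. Joint fixed-rate universal lossy coding and identification of continuous-alphabet memoryless sources. *IEEE Trans. Inf. Theory* **2008**, *54*, 3059–3077.
12. Raginsky, M. Joint universal lossy coding and identification of stationary mixing sources with general alphabets. arXiv:0901.1904.
13. Silva, J.F.; Derpich, M.S. Fixed-rate universal lossy source coding and model identification: Connection with zero-rate density estimation and the skeleton estimator. *Entropy* **2018**, *20*, 640.
14. Yatracos, Y.G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Stat.* **1985**, *13*, 768–774.
15. Frieze, A.; Kannan, R. Quick approximation to matrices and applications. *Combinatorica* **1999**, *19*, 175–220.
16. Shkel, Y.; Raginsky, M.; Verdú, S. Universal lossy compression under logarithmic loss. In *Proc. IEEE ISIT*, 2017.
17. Gutmann, M.; Hyvärinen, A. Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. In *Proc. AISTATS*, 2010.
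18. Rivest, R.L.; Meyer, A.R.; Kleitman, D.J.; Winklmann, K.; Spencer, J. Coping with errors in binary search procedures. *J. Comput. Syst. Sci.* **1980**, *20*, 396–404.
19. Birgé, L. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Stat.* **2006**, *42*, 273–325.
20. Csiszár, I. On an extremum problem of information theory. *Studia Sci. Math. Hungar.* **1974**, *9*, 57–71.
21. Kontoyiannis, I.; Zhang, J. Arbitrary source models and Bayesian codebooks in rate-distortion theory. *IEEE Trans. Inf. Theory* **2002**, *48*, 2276–2290.
22. Yang, E.-H.; Zhang, Z. On the redundancy of lossy source coding with abstract alphabets. *IEEE Trans. Inf. Theory* **1999**, *45*, 1092–1110.
23. Berbee, H.C.P. *Random Walks with Stationary Increments and Renewal Theory*; Mathematisch Centrum, 1979.
24. Diestel, J. *Sequences and Series in Banach Spaces*; Springer, 1984.
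25. Dvoretzky, A.; Wald, A.; Wolfowitz, J. Relations among certain ranges of vector measures. *Pac. J. Math.* **1951**, *1*, 59–74.
26. Zhang, Z.; Yang, E.-H.; Wei, V.K. The redundancy of source coding with a fidelity criterion, Part I: Known statistics. *IEEE Trans. Inf. Theory* **1997**, *43*, 71–91.
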